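# A sharp law for the optimal delay in random multi-agent path finding on empty grids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent path finding; Sum of delays; Average-case analysis; Corner growth; Lovász local lemma

**Abstract.** In multi-agent path finding (MAPF), the part of the total cost that depends on coordination is the sum of delays, the excess over the individual shortest paths. We determine its optimal value when $m$ agents have uniformly random sources and goals on an obstacle-free $n\times n$ grid and stay at their goals. If $m/n\to\infty$ and $m=o(n^{5/3})$, then with high probability it is $(1+o(1))(m+\kappa m^3/n^3)$, where $\kappa=9301/1866240$. The first term is one wait per agent. The second comes from detours around parked agents, which follow a corner growth process. For every fixed $\epsilon>0$, we give an algorithm that comes within a factor $1+\epsilon$ of the optimal sum of delays, in expected polynomial time, on all but a vanishing fraction of these instances. It resolves conflicts by local resampling and never backtracks. In the larger range $m/n\to\infty$, $m\le n^2/(\ln n)^{100}$, the same holds with the factor $2+\epsilon$.

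## 1. Introduction

In multi-agent path finding (MAPF), $m$ agents share a graph, and each must travel from its source to its goal without colliding with the others [2]. We consider the classical objective $F(X)$, the sum of the arrival times in a solution $X$. If $d_i$ is the distance that agent $i$ must cover, then the quantity a solver can influence is the *sum of delays*

$$D(X)=F(X)-\sum_{i=1}^m d_i .$$

Anytime solvers are commonly compared by this quantity [4], and conflict-based search (CBS) [3] works by raising a lower bound on its optimal value $D_*$. On grid maps with obstacles it is NP-hard to decide whether $D_*=0$ [5]. In the worst case, therefore, no finite approximation factor is achievable in polynomial time unless P = NP.

He, Tang, Cai and Li [1] asked how the error $F(X)-F_*$ can be bounded in terms of the number $N$ of replanning steps. They state a bound of order $1/\sqrt N$, with a constant that is exponential in the depth of the constraint tree. Their experiments on random instances suggest that much more is true there. A random conflict-resolution procedure without backtracking always returned a solution, and $F_*$ could be predicted by curve fitting. This raises two questions. What is the optimal cost of a random instance? Can polynomially many conflict-resolution steps provably make the error small compared with $D_*$?

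We answer both questions for obstacle-free $n\times n$ grids with uniformly random sources and goals, when $m/n\to\infty$. Put

$$\Phi=m+\kappa\,\frac{m^3}{n^3},\qquad \kappa=\frac{9301}{1866240}.$$

The following statements hold with high probability over the instance.

- If $m=o(n^{5/3})$, then $D_*=(1+o(1))\Phi$. There is thus a transition at $m\asymp n^{3/2}$. Below it, in every optimal solution almost every agent follows a shortest path and waits exactly once.
- In the same range, for each fixed $\epsilon>0$, an algorithm without backtracking finds $X$ with $F(X)-F_*\le\epsilon D_*$. Besides polynomial preprocessing and postprocessing, it needs at most $mn$ conflict resolutions in expectation.
- If $m\le n^2/(\ln n)^{100}$, then $D_*=\Theta(\Phi)$, and the algorithm achieves $D(X)\le(2+\epsilon)D_*$.

To our knowledge, these are the first asymptotic formula for the optimal delay of random MAPF instances and the first polynomial-time approximation guarantee for it.

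Section 2 defines the problem, Section 3 reviews related work, and Section 4 states the results that we import. Section 5 gives the lower bound and Section 6 the algorithm. Section 7 concludes. The proofs are in the appendices.

**Notations.** We write $k=m/n$, $\rho=m/n^2$ and $z_+=\max\{z,0\}$. An event holds with high probability (w.h.p.) if its probability tends to 1 as $n\to\infty$. Distances in the plane and in space-time are measured in the maximum norm $\|\cdot\|$ unless stated otherwise. The proofs use a small fixed $\delta>0$. The letter $C$ denotes absolute constants, whereas constants in $\mathcal O(\cdot)$ may depend on $\delta$.

## 2. Problem definition

The workspace is the 4-neighbor grid $\mathcal V=\{1,\dots,n\}^2$. The sources $(s_i)$ and the goals $(g_i)$ are two independent, uniformly random sequences of $m$ distinct cells. In each time step an agent waits or moves to an adjacent cell. Two agents *conflict* if they occupy one cell at the same time or exchange cells in one step. A solution is feasible if it has no conflict.

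The cost of agent $i$ is the first time from which it stays at $g_i$ forever. Let $\Delta_i=g_i-s_i$ and $d_i=\|\Delta_i\|_1$. The delay $D_i$ is the cost minus $d_i$.

The coordinate of $\Delta_i$ with the larger absolute value (the first, in a tie) is the *major displacement*, and the other is the *minor displacement*. The compass direction of the major displacement is the *heading*. The *parity* of being at $(x,y)$ at time $t$ is that of $x+y+t$. A move preserves it and a wait changes it.

We describe constructions for one orientation. The others follow by the symmetries of the square, with parities always taken in the original coordinates.

## 3. Related work on MAPF

Demaine et al. [6] approximate the makespan on obstacle-free grids within a constant factor, and Yu [7] gives constant factors for time and distance in the average case. The closest average-case work is that of Guo and Yu [8]. They obtain asymptotic makespan ratios between 1 and 1.5 for random instances at densities up to $1/2$. These results cover constant densities, which ours do not, but they allow errors of order $n$ per agent. In our range the optimal delay per agent is of order $1+\rho^2n=o(n)$. Even a ratio of $1+o(1)$ for the total cost would therefore not imply any finite ratio for the delay.

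The two sources of delay that we quantify are known. Li et al. [9] study them for pairs of agents, as rectangle and target symmetries, and show that such symmetries can make the CBS tree exponentially large. Ma [10] shows that staying at the goal makes even anonymous sum-of-costs MAPF NP-hard. We compute the joint effect of the two mechanisms on many agents.

Our algorithm borrows several ideas. Separating crossing traffic by parity appears in the work of Dasler and Mount [11]. Scheduling packets with the local lemma goes back to Leighton, Maggs and Rao [12], and the resampling procedure is due to Moser and Tardos [13]. Leighton [14] analyzed packet delays on grids with random destinations, in a model that has queues and no parked agents.

No theorem of [1] is used below.

## 4. Preliminaries

**Fact 1** *(Corner growth; Rost [15], see also [16]).* Start from the function $y\mapsto|y|$ on $\mathbb Z$, and raise each local minimum by 2 at rate 1, independently. Let $G(a,b)$ be the maximum weight of an up-right path from $(1,1)$ to $(a,b)$, with independent mean-one exponential weights on the vertices. The time of the $j$-th increase at $y$ has the law of $G(j+|y|,j)$. Moreover, for $a,b>0$,

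$$G(\lfloor ta\rfloor,\lfloor tb\rfloor)/t\to g(a,b):=(\sqrt a+\sqrt b)^2\quad\text{in probability as }t\to\infty .$$

**Fact 2** *(Moser and Tardos [13, Theorem 1.2]).* Consider $M$ events determined by finitely many independent variables. Suppose that each has probability at most $p$ and shares variables with at most $d\ge1$ others, where $ep(d+1)\le1$. While some event occurs, pick any such event and resample its variables. Then the expected number of resamplings is at most $M/d$.

**Fact 3** *(Demaine et al. [6, Lemma 2]).* In an $n_1\times n_2$ rectangle with $n_1,n_2\ge3$, any placement of labeled agents can be turned into any other in $\mathcal O(n_1+n_2)$ conflict-free steps. These steps can be computed in polynomial time.

## 5. From random MAPF to a growth process

### 5.1. Conflicts between moving agents

Northeast-bound agents that start on the same antidiagonal remain on a common antidiagonal while they travel without delay. They cannot cross each other, and this forces almost all of them to lose time.

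**Lemma 1.** *Let $m\ge n$, and let $M_0$ be the largest number of agents with zero delay in a feasible solution. Then $\mathbb E[M_0]=\mathcal O(mk^{-1/6})$.*

**Proof.** See Appendix A.

### 5.2. Detours around parked agents

An agent whose goal is almost due east has few vertical moves to spend on avoiding parked agents. The following process models its cost.

**Definition 1** *(Detour process).* Put an independent rate-one Poisson process on each row $(0,\infty)\times\{y\}$, $y\in\mathbb Z$. Let $U_t(y)$ be the minimum of

$$|f(0)|+\operatorname{TV}(f)+|f(t)-y|$$

over step functions $f:[0,t]\to\mathbb Z$ whose graph contains no Poisson point. Here TV is the total variation.

This is a variational description of the process in Fact 1, of a kind that is standard for growth models. Define

$$\varphi(t,y)=\frac{(t-|y|)_+^2}{2t},\qquad \varphi(0,y)=0 .$$

The function $\varphi$ is homogeneous of degree one, and $|y|+\varphi(t,y)$ is 1-Lipschitz in each variable. Also,

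$$\Big|\sum_{y\in\mathbb Z}\varphi(t,y)-t^2/3\Big|\le t. \tag{1}$$

**Lemma 2.** *Fix $\delta>0$.*

*(i) As $t\to\infty$, with probability tending to 1, $U_t(y)\ge|y|+\varphi(t,y)-\delta t$ for all $y$.*

*(ii) There is $c>0$ such that, uniformly in $t,r\ge0$ and $y\in\mathbb Z$,*

$$\mathbb P\{U_t(y)>|y|+\varphi((1+\delta)t,y)+r\}=\mathcal O(e^{-cr}).$$

**Proof.** See Appendix B.

The parameter $t$ stands for the expected number of parked agents met in one row. Let $A(z,r)$ be the area of $\{z'\in[0,1]^2:\|z'-z\|_1\le r\}$. This function is Lipschitz. At time $rn$, the density of parked agents near $nz$ is about $\rho A(z,r)$. An agent going from $(xn,yn)$ to column $x'n$ therefore has $t\approx k\,a(x,x',y)$, where

$$a(x,x',y)=\Big|\int_x^{x'}A\big((\xi,y),|\xi-x|\big)\,d\xi\Big| .$$

Summing over the minor displacement by (1), and over the two axes, leads to

$$\frac23\int_{[0,1]^3}a(x,x',y)^2\,dx\,dx'\,dy=\kappa . \tag{2}$$

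The integral is evaluated in Appendix E.

### 5.3. The lower bound

**Theorem 1.** *Let $m/n\to\infty$ and $m=o(n^2)$, and fix $\epsilon>0$. Then w.h.p.*

$$D_*\ge(1-\epsilon)\Big(m+\frac\kappa2\,\frac{m^3}{n^3}\Big).$$

*If in addition $m=o(n^{5/3})$, then w.h.p. $D_*\ge(1-\epsilon)\Phi$.*

**Proof.** See Appendix C.

**Remark 1** *(The exponent $5/3$).* A solution may keep an agent off its goal to let others pass. This typically costs order $n$, while it helps $\mathcal O(k^3/n)$ nearly horizontal or vertical agents. For $k=o(n^{2/3})$, the exchange does not pay.

## 6. Parity routing with resampling

In this section and in Appendix D we redefine $\rho=\max\{m/n^2,n^{-2/3}\}$ and $k=\rho n$. We assume $n\le m\le n^2/(\ln n)^{100}$. With $L=\lceil\ln n\rceil$, the scales are

$$\sigma=L^8\rho,\quad H=L^2,\quad Z=L^3,\quad W=L^5,\quad \ell=\lceil 2H/\sigma\rceil,$$

$$R=L^{19},\quad Z'=L^{22},\quad W'=L^{24},\quad \ell_1=\lceil L^{10}/\rho\rceil,\quad \ell_0=\lceil L^{33}/\rho\rceil .$$

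### 6.1. Motivation for the algorithm design

Call an agent *axial* if its displacements satisfy $|\text{minor}|\le\sigma|\text{major}|+Z$, and *oblique* otherwise. Only a fraction $\mathcal O(\sigma)$ of all displacements are axial.

A typical oblique agent can afford one wait, although it meets order $k$ other agents. It will follow a nearly horizontal staircase at even parity and a nearly vertical one at odd parity, and wait once where it changes between them. Small random shifts of the staircases then remove the remaining conflicts at no cost.

An axial agent must follow a nearly optimal path of the detour process. We cut its journey into trips and offer each trip many parallel lanes and departure times.

### 6.2. Base trajectories

Each agent has a continuous *base trajectory* $\gamma$, determined by its own source $s$ and goal $g$. It starts at $s$ and is at rest outside the periods of motion specified below.

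**Oblique agents.** If $\Delta$ points northeast, then $\Delta=\alpha(1,\sigma)+\beta(\sigma,1)$ with $\alpha,\beta>Z$. The trajectory traverses these two segments at unit speed in the norm $\|\cdot\|_1$ during $[0,d]$. The first segment listed has heading east and *drift* north. The second has heading north and drift east. The nearly horizontal segment is traversed first if the initial parity is even, and second otherwise.

**Axial agents.** Suppose the heading is east. Let $x_0<\dots<x_q$ cut the columns from $s$ to $g$ into $q=\lceil\Delta_x/\ell_0\rceil$ *trips*, whose lengths $b_r=x_r-x_{r-1}$ differ by at most one. Let $\hat s$ be $s/n$ rounded to multiples of $\delta^2$, and let $\xi_r=(x_r-x_0)/n$. Let $h$ be the point of $[-\sigma\Delta_x,\sigma\Delta_x]$ nearest to $\Delta_y$. Put

$$\lambda_r=\rho\big(A(\hat s+(\xi_r,0),\xi_r)+4\delta\big),\qquad \Lambda=\sum_r\lambda_rb_r,\qquad h_r=\frac{h\lambda_rb_r}{\Lambda},$$

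$$\tau_r=b_r+|h_r|+\varphi(\lambda_rb_r,h_r)+2L\lceil b_r/\ell_1\rceil. \tag{3}$$

Since $4\delta\rho\le\lambda_r\le2\rho$, we have $|h_r|=\mathcal O(\sigma b_r)$ and $\tau_r=b_r+\mathcal O(\sigma b_r+L)$.

Set $p_0=s$, $p_r=p_{r-1}+(b_r,h_r)$, $t_1=2W'$ and $t_{r+1}=t_r+\lceil\tau_r\rceil+2W'$. The trajectory moves uniformly from $p_{r-1}$ to $p_r$ during $[t_r,t_r+\tau_r]$. Note that $\|p_q-g\|\le Z$.

### 6.3. Implementation

A *cluster* of a set of cells is a connected component under 8-neighbor adjacency. A cluster is *small* if it contains no corner of the grid, has at most four cells, and has at most two if it meets the boundary. A set is *scattered* if all its clusters are small.

**Algorithm 1** consists of the following six steps.

**Step 1 (Scatter the terminals).** Partition the grid into rectangular blocks with sides between $L^2$ and $2L^2$. A block is *bad for the sources* if it meets a cluster of sources that is not small. In each such block, relocate all sources to cells off the border of the block, at pairwise distance at least 2. Treat the goals in the same way. The results are the *start cells* and *goal cells*, and both sets are scattered. The quantities $s_i,g_i,d_i,\gamma_i$ keep their original meaning.

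If a source was relocated, the solution opens with $\mathcal O(L^2)$ steps given by Fact 3, while the agents in other blocks wait. We count time from the end of this phase. Once all agents have reached their goal cells, Fact 3 restores the true goals in the blocks that are bad for the goals.

**Step 2 (Time the oblique agents).** For a shift $w_i\in[0,W]$, the *track* of oblique agent $i$ is the space-time curve $\{(\gamma_i(t),t+w_i):0\le t\le d_i\}$. Any two oblique agents must satisfy:

- **(S1)** Each endpoint of either track is more than $3Z$ from the other track.
- **(S2)** Segments with the same heading and drift are more than $3Z$ apart.

Two oblique agents are *partners* if some shifts violate (S1) or (S2). An oblique agent is *regular* if it has no partner, no other source within distance $Z$ of its source, and no other goal within distance $Z$ of its goal. Regular agents get $w_i=0$. The others greedily get even shifts in $[Z,W]$.

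**Step 3 (Choose stations).** An axial agent stands at a *station* before each trip $r$. The station is *reserved* during $[t_r-3W',t_r+W']$, and we view a reservation as a space-time segment. The first station is the start cell. Each later one is chosen greedily among the non-boundary cells within distance $R$ of $p_{r-1}$. It must be more than $Z$ from every goal cell. It must also be at distance at least 2 from every station already chosen whose reservation comes within time $W'$ of its own.

**Step 4 (Plan the trips).** Consider trip $r$ of an eastbound agent. A cell is *blocked* if it is the goal cell of another agent $j$ with $d_j\le x_r-x_0+\delta^2n$. Let $e=(0,1)$ if $s$ is in the lower half of the grid, and $e=(0,-1)$ otherwise. The *lanes* are the offsets $u\in\{5R,10R,\dots,5L^2R\}$. A *run* in lane $u$ is a path on the times $0,\dots,\lfloor\tau_r\rfloor$ that

- is at every time $t$ within distance $R$ of $\gamma(t_r+t)+ue$;
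- avoids blocked cells;
- never moves west and never makes two consecutive vertical moves;
- starts all its moves at the same parity.

One single-agent space-time search decides whether a lane has a run.

For each trip in turn, choose a lane that has a run, and an integer $w\in[0,W']$. The run starts at time $t_r+w$. Its moves must have even parity if the heading is east or west, and odd parity otherwise. The *track* of the trip is its base space-time segment, translated by $(ue,w)$. With respect to all tracks of other agents fixed so far, and all reservations of other agents, we require:

- **(S3)** Each endpoint of either track is more than $3Z'$ from the other track.
- **(S4)** The new track is more than $3R$ from every track of a trip, every reservation, and every oblique segment with the same heading.

**Step 5 (Resample conflicts).** Each segment of an oblique agent is replaced by a random staircase, its *leg*. Take a segment with heading east and drift north, on the line $y=y_0+\sigma x$. Give each multiple of $\ell$ an independent *knot* value, uniform on $\{1,\dots,H\}$, and let $\eta$ be the linear interpolation of these values. Put

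$$Y(x)=\lfloor y_0+\sigma x\pm\eta(x)\rfloor, \tag{4}$$

with the plus sign on the agent's first segment and the minus sign on its second. The expression inside the floor has slope in $[\sigma/2,3\sigma/2]$. The leg enters column $x$ in row $Y(x)$, moves north if $Y(x+1)>Y(x)$, and then moves east.

A first leg starts in the column of $s$ and ends $4H$ columns after the corner of the base trajectory. A second leg starts $4H$ columns before the corner and ends on entering the column of $g$. Rows replace columns for nearly vertical legs. The leg visits $(x,y)$ at time $x+y-s_x-s_y+w_i$, plus one if it is the second leg. Thus nearly horizontal legs have even parity, and nearly vertical legs have odd parity. The two legs cross within distance $\mathcal O(H)$ of the corner. The agent changes legs by waiting once in a common cell.

A *window* is the part of a leg between consecutive knots. A *bad event* is that a given window

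- visits a given start cell or goal cell of another agent, at any time;
- conflicts with a given run or reservation; or
- conflicts with a given window of another agent.

**While some bad event occurs, pick any such event and resample the at most four knots that determine it.**

**Step 6 (Add transfers).** A *transfer* joins a start cell, station or goal cell to the adjoining end of a leg or run. Regular agents use straight transfers. Every other transfer is a shortest path that avoids the cells where other agents may be standing, as specified in Appendix D.5. Departing transfers are timed to reach the leg or run exactly when it begins.

### 6.4. Main theoretical results

**Theorem 2.** *Fix $\epsilon>0$, and let $\delta>0$ be sufficiently small in terms of $\epsilon$. Let $n\le m\le n^2/(\ln n)^{100}$. Then w.h.p. the instance has the following properties.*

1. *All choices in Algorithm 1 can be made. Each resampling, and all the remaining work, take polynomial time.*
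2. *Whichever bad events are picked, Step 5 makes at most $mn$ resamplings in expectation.*
3. *The output $X$ is feasible, and $D(X)\le(1+\epsilon)\Phi$.*

**Proof.** See Appendix D.

**Corollary 1.** *Let $m/n\to\infty$. Fix $\epsilon>0$, and let $X$ be the output of Algorithm 1 for sufficiently small $\delta$. The following hold w.h.p.*

*(a) If $m=o(n^{5/3})$, then $D_*=(1+o(1))\Phi$ and $D(X)\le(1+\epsilon)D_*$.*

*(b) If $m\le n^2/(\ln n)^{100}$, then $D_*=\Theta(\Phi)$ and $D(X)\le(2+\epsilon)D_*$.*

*(c) If $m=o(n^{3/2})$, then in every optimal solution all but $o(m)$ agents follow a shortest path with exactly one wait.*

**Proof.** Parts (a) and (b) combine Theorems 1 and 2. In (c), we have $D_*=m+o(m)$, and only $o(m)$ agents have delay zero by Lemma 1. Hence all but $o(m)$ agents have delay one. The grid is bipartite, so a delay of one is a single wait. ∎

**Remark 2** *(A guarantee in the number of iterations).* Restart Step 5 after every $2mn$ resamplings. On the instances in (a), Markov's inequality shows that $N$ resamplings yield a feasible solution with $F(X)-F_*\le\epsilon D_*$ with probability at least $1-2^{-\lfloor N/(2mn)\rfloor}$. This bounds the error measure of [1] after polynomially many steps, although it does not give convergence to the exact optimum. Step 5 resembles the random simulation of [1], but it is a different procedure, and we make no claim about theirs.

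## 7. Concluding remark

For random agents on an empty grid with $n\ll m\ll n^{5/3}$, the optimal delay consists, to first order, of one wait per agent and the detours of a corner growth process. Local resampling attains this value within any fixed relative error.

The results are asymptotic. The powers of $\ln n$ have not been optimized, and they are too large to give a guarantee at present benchmark sizes. We have not determined the law for $m=\mathcal O(n)$, at constant density, or with obstacles. From $m\asymp n^{5/3}$ up to $n^2/(\ln n)^{100}$, we locate the leading constant only between $\kappa/2$ and $\kappa$.

## Appendix A. Proof of Lemma 1

By symmetry, it suffices to count agents for which both coordinates of $\Delta_i$ are nonnegative. Suppose that two of them start on the same antidiagonal and satisfy

$$x(s_i)<x(s_j),\qquad x(g_i)>x(g_j),\qquad y(g_i)<y(g_j). \tag{A.1}$$

If both have zero delay, they share an antidiagonal until time $t^*=\min\{d_i,d_j\}$. The difference $x_j-x_i$ starts positive and changes by at most one per step. It is negative at $t^*$. Indeed, if $i$ arrives then, we have $x_i=x(g_i)>x_j$. If $j$ arrives then, we have $y_j=y(g_j)>y_i$. The difference therefore vanishes at some time, which is a conflict.

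Let $B=\lfloor k^{1/3}\rfloor$, and cut $\{1,\dots,n\}$ into $B$ intervals of length at most $2n/B$. On each antidiagonal, sort the agents into $B^3$ boxes according to $(x(s),x(g),y(g))$. The number of agents in a box has mean at most $8k/B^3=\mathcal O(1)$. Its second moment is also $\mathcal O(1)$, because the joint law of two agents is at most $1+\mathcal O(n^{-2})$ times the product law.

The boxes form at most $3B^2$ lines in the direction $(1,-1,1)$. By (A.1), the zero-delay agents occupy at most one box on each line. The largest count on a line is at most the square root of the sum of the squared counts, so its mean is $\mathcal O(\sqrt B)$. Summing over lines and antidiagonals gives $\mathcal O(nB^{5/2})=\mathcal O(mk^{-1/6})$. ∎

## Appendix B. Proof of Lemma 2

We have $U_0(y)=|y|$. The function $U_t$ is 1-Lipschitz and $U_t(y)\equiv y\pmod 2$, so neighboring values differ by exactly one. The value at $y$ changes only at a Poisson point of row $y$. At that instant a step function must be in another row, so the value becomes $\min\{U(y-1),U(y+1)\}+1$. This raises a local minimum by 2 and leaves any other value unchanged. Hence $U$ is the process of Fact 1.

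For $|y|<t$, the increasing function $j\mapsto g(j+|y|,j)$ equals $t$ exactly when $2j=\varphi(t,y)$. Fact 1 thus gives $U_t(\lfloor\theta t\rfloor)/t\to|\theta|+\varphi(1,\theta)$ in probability for each $|\theta|<1$. The Lipschitz property makes this uniform on $|y|\le t$. For $|y|>t$, the bound in (i) is trivial. This proves (i).

For (ii), we first show that, uniformly over integers $a\ge b\ge1$,

$$\mathbb P\{G(a,b)\le g(a,b)/(1+\delta)\}=\mathcal O(e^{-c'a}) \tag{B.1}$$

for some $c'>0$. Choose $\theta_0>0$ with $(1+\sqrt{\theta_0})^2\le1+\delta/2$.

If $b\le\theta_0a$, then $g(a,b)\le(1+\delta/2)a$, while $G(a,b)$ is at least a sum of $a$ independent exponentials. Chernoff's bound gives (B.1).

If $b>\theta_0a$, concatenating paths through diagonal rectangles shows that $G(a,b)$ dominates a sum of $\lfloor a/a_0\rfloor$ independent copies of $G(a_0,\lfloor a_0b/a\rfloor)$. For a large constant $a_0$, their mean is at least $(a_0/a)g(a,b)/(1+\delta/2)$. This follows from Fact 1 and Fatou's lemma, and it is uniform in $b/a\in[\theta_0,1]$ by the monotonicity of $G$ and the continuity of $g$. The summands are nonnegative and only finitely many laws occur. Chernoff's bound again gives (B.1).

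Now let $j$ be the least integer with $2j>\varphi((1+\delta)t,y)+r$. Then $j>r/2$ and $g(j+|y|,j)\ge(1+\delta)t$. The probability in (ii) equals $\mathbb P\{G(j+|y|,j)\le t\}$, so (B.1) applies. ∎

## Appendix C. Proof of Theorem 1

Call an agent *critical* if $|\text{minor}|\le k<|\text{major}|$. Take a critical agent $i$, say eastbound from $(x_0,y_0)$ to $(x_1,y_0+h_i)$, and put $a_i=a(x_0/n,x_1/n,y_0/n)$. A goal $g_j=(x,y)$ with $x_0<x<x_1$ is an *obstacle for $i$* if $d_j\le x-x_0-\delta n$.

Given a solution, put $\tilde D_i=\min\{D_i,k\}$ for every agent. For a critical agent with $D_i\le k$, let $o_i$ be the number of its obstacles that it visits. Put $o_i=0$ otherwise.

**Part A: one critical agent.** We claim that, conditionally on $(s_i,g_i)$ and with probability $1-o(1)$ uniformly, every solution satisfies

$$\tilde D_i+2o_i\ge\varphi(ka_i,h_i)-C\delta k. \tag{C.1}$$

Since $\varphi(ka_i,h_i)\le k/2$, we may assume $D_i\le k$. The agent then makes at most $|h_i|+D_i\le2k$ vertical moves.

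Reveal the cells with $x_0<x<x_1$ and $|y-y_0|\le2k$ one at a time. Whenever a cell is a goal, also reveal the corresponding source. While at most $\delta m$ goals have been found, the next cell is a goal with probability at least $(m-1-\delta m)/n^2$, and its source is uniform over the unused cells. It is therefore an obstacle with conditional probability at least

$$\mu_x=\rho\Big(A\big((x/n,y_0/n),(x-x_0)/n\big)-C\delta\Big)_+ .$$

The strip contains $\mathcal O(\rho m)=o(m)$ goals in expectation. We can thus couple the instance with independent Poisson counts $N_z$, of mean $\mu_x$ in column $x$, so that with probability $1-o(1)$ every cell $z$ of the strip with $N_z\ge1$ is an obstacle.

Represent column $x$ by an interval of length $\mu_x$, and place the points uniformly in it. After adding independent points in the rows outside the strip, we obtain the detour process up to a time $t$ with $ka_i-C\delta k\le t\le k$.

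We next control cells that contain several points. Let $r=\lceil\delta k\rceil$. Suppose that some sequence of cells, one per column, has row variation at most $2k$ starting from $y_0$ and satisfies $\sum(N_z-1)_+\ge r$. Then it contains $q\le r$ cells whose counts are at least $e_1+1,\dots,e_q+1$, for positive integers $e_l$ with sum $r$. There are at most $\binom nq2^{\mathcal O(k)}$ choices of columns, rows and integers, and each has probability at most $\rho^{q+r}$. Since $\binom nq\rho^q\le e^k$, the total probability is at most $2^{\mathcal O(k)}\rho^{\delta k}=o(1)$.

Finally, form a step function from the rows in which agent $i$ first enters each column. Its cost in Definition 1 is at most $|h_i|+D_i$, and it meets at most $o_i+r$ Poisson points. Each point can be avoided at cost 2 by a brief visit to an adjacent row. Hence $U_t(h_i)\le|h_i|+D_i+2o_i+2r$. If $t\ge\delta k$, Lemma 2(i) gives (C.1). If $t<\delta k$, then (C.1) is trivial.

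**Part B: summation.** The number of critical agents has mean at most $Ck^2$. By (1) and (2), the sum of $\varphi(ka_i,h_i)$ over critical agents has mean $(\kappa+o(1))k^3$. By the bound on the joint law of two agents in Appendix A, these quantities have variances $o(k^4)$ and $o(k^6)$. The expected number of critical agents for which (C.1) fails is $o(k^2)$. So w.h.p. there are at most $Ck^2=o(m)$ critical agents, and every solution satisfies

$$\sum_{i\text{ critical}}(\tilde D_i+2o_i)\ge(\kappa-C\delta)k^3 . \tag{C.2}$$

By Lemma 1, w.h.p. every feasible solution also satisfies

$$\sum_{i\text{ not critical}}\tilde D_i\ge m-o(m). \tag{C.3}$$

**Part C: paying for visits to obstacles.** Let $c_j$ be the number of agents $i$ for which $g_j$ is counted in $o_i$. Then $\sum_jc_j=\sum_io_i$. In a feasible solution, the visits to $g_j$ occur at distinct times, no earlier than $d_j+\delta n$, and before the final arrival of $j$. So $c_j\ge1$ implies $D_j\ge\delta n+c_j$. Since $k=o(n)$, it follows that $D_j\ge\tilde D_j+c_j$ for all $j$. Summing, and using (C.3) and half of (C.2), proves the first bound.

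Suppose now that $k=o(n^{2/3})$. An agent counted in $c_j$ is critical and starts within $2k$ rows or within $2k$ columns of $g_j$. For a fixed cell, the number of such agents is dominated by a binomial variable of mean $\mathcal O(k^3/n)=o(n)$. By Chernoff's bound and a union bound over cells, w.h.p. $c_j\le\delta n/2$ for all $j$ and all solutions. Then $D_j\ge\tilde D_j+2c_j$ for all $j$. Summing, and using (C.2) and (C.3), proves the second bound. ∎

## Appendix D. Proof of Theorem 2

Throughout, $n$ is large and $n^{-2/3}\le\rho=\mathcal O(L^{-100})$.

Generate the instance from independent uniform pairs $(s,g)$, rejecting a pair if its source or its goal is already in use. Each rejection has probability $o(1)$. Hence w.h.p. the instance is contained in the first $\mathrm{Poisson}((1+\delta)m)$ pairs. These form a Poisson process $\Pi$ on $\mathcal V^2$ of intensity $(1+\delta)m/n^4\le(1+\delta)\rho/n^2$. We bound all counts in $\Pi$.

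### D.1. Encounters are sparse

**Lemma 3.** *W.h.p. the following hold.*

*(a) Every $d_i$ is at least $L^{30}$, and no source or goal is a corner.*

*(b) For every cell $z$ and integer $t\in[0,3n]$, at most $L$ agents have $\|\gamma_j(t)-z\|\le L^{30}$.*

*(c) Every oblique agent has at most $L$ partners. For every trip, at most $L$ other agents can violate (S3) or (S4) with it, over all choices of shifts, lanes and stations.*

*(d) For every window, at most $L$ other agents can take part in a bad event with it.*

*(e) At most $m\rho L^{11}$ oblique agents are not regular.*

**Proof.** The expected number of violations of (a) is $\mathcal O(\rho L^{60})=o(1)$. From now on we consider only pairs with $d\ge L^{30}$.

For fixed $\Delta$, the curve $\gamma-s$ has $\mathcal O(1)$ possible forms, since it depends only on $\hat s$ and the parity of $s$. Fix a form, a curve $\zeta$ and a time interval $I$. The sources for which $\|\gamma(t)-\zeta(t)\|\le r$ at some $t\in I$ lie in the $r$-neighborhood of the curve $\zeta-(\gamma-s)$. If that curve has length at most $\nu$ on $I$, there are $\mathcal O(r(r+\nu))$ such sources. Summing over $\Delta$ and the forms, the expected number of such points of $\Pi$ is

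$$\mathcal O\big(\rho\,r(r+\nu)\big), \tag{D.1}$$

with an extra factor $\sigma$ if only axial pairs are counted. The interval $I$ may depend on $\Delta$ and on the form.

Base trajectories are 1-Lipschitz. Tracks and legs of oblique agents lie within $\mathcal O(W)$ of the base trajectory at the same time. Tracks, runs and reservations of axial agents lie within $\mathcal O(W')$ of it. Thus (D.1) gives the following bounds.

| Agents counted | $r$ | $\nu$ | Mean |
|---|---|---|---|
| Those in (b) | $L^{30}$ | $0$ | $\mathcal O(\rho L^{60})$ |
| Partners of an oblique agent | $\mathcal O(W)$ | $\mathcal O(W)$ | $\mathcal O(\rho L^{10})$ |
| Oblique, violating (S3) with a trip | $\mathcal O(W')$ | $\mathcal O(W')$ | $\mathcal O(\rho L^{48})$ |
| Oblique, violating (S4) with a trip | $\mathcal O(W')$ | $\mathcal O(\sigma\ell_0)$ | $\mathcal O(\rho L^{65})$ |
| Axial, near a trip | $\mathcal O(W')$ | $\mathcal O(\ell_0)$ | $\mathcal O(\rho L^{65})$ |
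| Oblique, near a window | $\mathcal O(W)$ | $\mathcal O(\ell)$ | $\mathcal O(1/L)$ |
| Axial, near a window | $\mathcal O(W')$ | $\mathcal O(\ell)$ | $\mathcal O(\rho L^{26})$ |

For (S1) and (S3), only times near an endpoint matter. For (S2), the relative velocity is zero. In the fourth row, the headings agree, so the relative motion over a trip is $\mathcal O(\sigma\ell_0)$. In addition, the expected number of sources and goals within $\mathcal O(L^2)$ of the base segment of a window is $\mathcal O(\rho L^2\ell)=o(1)$.

All these means are below 1. A Poisson variable with such a mean exceeds $L$ with probability at most $1/L!=n^{-\omega(1)}$. A union bound over all cells, times, possible pairs, trips and windows proves (b)–(d). The expected number of irregular oblique agents is $\mathcal O(m\rho L^{10})$, so Markov's inequality gives (e). ∎

By (b) at times $0$ and $3n$, every square of side $L^{29}$ contains at most $L$ sources and $L$ goals. In particular, Step 1 is possible. A relocated source has another source within distance $2L^2+1$, and likewise for goals. So regular agents are not relocated.

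### D.2. Most lanes have a run

**Lemma 4.** *W.h.p., for every trip, at least half of the lanes have a run.*

**Proof.** Fix a possible eastbound pair, a trip $r$ and a lane. The *strip* of the lane consists of the cells within $2R$ rows of its center line, in the columns from $x_{r-1}-2R$ to $x_r+2R$. Different lanes have disjoint strips, and by the choice of $e$ their rows lie in the grid. Cut the trip into $J=\lceil b_r/\ell_1\rceil=\mathcal O(L^{23})$ *pieces*, whose lengths differ by at most one.

For a cell of the strip, count the points of $\Pi$ that have this goal and satisfy $d\le x_r-x_0+\delta^2n$. These counts are independent Poisson variables with mean at most

$$(1+\delta)\rho\big(A(\hat s+(\xi_r,0),\xi_r)+C\delta^2\big)\le\lambda_r/(1+\delta).$$

Add independent points to make each mean exactly $\lambda_r/(1+\delta)$, and spread the points uniformly within their columns. A piece with $b'$ columns then carries a detour process up to time $t=\lambda_rb'/(1+\delta)$.

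Round the center line down to a row at the ends of the pieces. The row difference $y$ across a piece is within 1 of $h_rb'/b_r$. Call the lane *good* if:

1. on every piece, $U_t(y)\le|y|+\varphi(\lambda_rb',y)+L$;
2. the columns of the goals of $\Pi$ in the strip are more than $R$ from each other and from the ends of all pieces.

The bound in condition 1 is $\mathcal O(\sigma\ell_1)=\mathcal O(L^{18})$, which is much smaller than $R$. This condition therefore depends only on the points in the strip. By Lemma 2(ii), it fails with probability $\mathcal O(Je^{-cL})=o(1)$. Condition 2 fails with probability

$$\mathcal O(\rho R\ell_0\cdot\rho R^2+J\rho R^2)=\mathcal O(\rho L^{90})=o(1).$$

The $L^2$ lanes are independent, so at least half are good with probability $1-n^{-\omega(1)}$. A union bound covers all possible trips.

It remains to construct a run in a good lane. By condition 2, no relocated goal cell lies within distance $R$ of the center segment, since it would have two goals within distance $\mathcal O(L^2)$. On each piece, condition 1 supplies a step function. In every column of the strip that contains a blocked cell, this function specifies a row that avoids the cell. Between these columns, and next to the ends of the piece, there are at least $R$ free columns. We spread the vertical moves over them, at most one per column.

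The piece is then crossed in time at most

$$b'+\frac{b'}{b_r}\big(|h_r|+\varphi(\lambda_rb_r,h_r)\big)+L+1\le\frac{b'}{b_r}\tau_r ,$$

by (3) and $Jb'/b_r\ge3/4$. After each piece, insert pairs of waits as long as this does not put the agent behind the uniform schedule. Add a last wait if one is needed to reach time $\lfloor\tau_r\rfloor$. All moves have the same parity, and the deviation from uniform motion is $\mathcal O(L^{18})\le R$. The resulting path is a run. ∎

### D.3. The greedy choices exist

Along a track, some linear function $\pm x$, $\pm y$ or $\pm x\pm y$ increases at rate at least $1/2$. Hence a track spends time $\mathcal O(r)$ within distance $r$ of a given location, and these times lie in one interval of length $\mathcal O(r)$.

In Step 2, each partner therefore excludes $\mathcal O(Z)$ shifts through (S1). It also excludes $\mathcal O(Z)$ shifts through (S2), since a time shift $w$ displaces a segment of velocity $v$ by $-vw$ relative to a parallel one. In total, $\mathcal O(LZ)=o(W)$ shifts are excluded.

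In Step 3, there are $\Omega(R^2)$ candidate cells. By Lemma 3(b), goal cells and earlier stations exclude $\mathcal O(LZ^2)$ of them.

In Step 4, Lemma 4 shows that a fraction at least $1/4-o(1)$ of the pairs $(u,w)$ have a run of the required parity. By Lemma 3(c), at most $L$ agents matter. Each has $\mathcal O(1)$ tracks and reservations at the relevant times, because an agent with several trips has trips of length $\Theta(\ell_0)$.

For each $u$, one track excludes $\mathcal O(Z')$ values of $w$ through (S3). This is a fraction $\mathcal O(L^{-2})$.

For (S4), let $v$ be the velocity of the trip and $v'$ that of the other segment, with $v'=0$ for a reservation. A violation puts $ue-vw$ within $\mathcal O(R)$ of a fixed set $\{z+(v'-v)t:t\in\mathbb R\}$. The map $(u,w)\mapsto ue-vw$ has a bounded inverse, since $|v_x|\ge1/2$. So the excluded pairs lie within $\mathcal O(R)$ of a line. Such a set contains either $\mathcal O(1)$ lanes for each $w$, or $\mathcal O(R)$ values of $w$ for each lane. This is again a fraction $\mathcal O(L^{-2})$.

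The total excluded fraction is $\mathcal O(1/L)$, so a choice exists.

### D.4. Resampling terminates

**Lemma 5.** *Every bad event has probability $\mathcal O(1/H)$.*

**Proof.** Take a window with heading east and drift north. Along it, $x+y-t$ equals a fixed even number $c$. At any fixed column, one of its two knots has weight at least $1/2$ in (4). So $Y(x)$ lies in a given interval of bounded length with probability $\mathcal O(1/H)$. Moreover, $Y$ changes by $\mathcal O(1)$ over $\mathcal O(1/\sigma)$ columns. The window therefore meets any given horizontal stretch of $\mathcal O(1/\sigma)$ cells with probability $\mathcal O(1/H)$. This settles start cells and goal cells.

Now fix the other path in the event, conditioning on its knots if it is a window. Along it, $\psi=x+y-t$ changes by $0$ on an east or north move, by $-1$ on a wait, and by $-2$ otherwise.

An exchange of cells with our window requires $\psi$ to jump from $c+1$ to $c-1$. This happens at most once, and it determines a cell that the window must visit.

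A vertex conflict requires $\psi=c$. This holds on at most one stretch of consecutive east and north moves, all at even parity. There are four cases.

- The other path is a reservation, or has heading north or south. It makes no move at even parity, so the stretch is at most one cell.
- It has heading west. It makes no east move and no two consecutive north moves, so the stretch has at most two cells.
- It is a window with heading east and drift south. The stretch is horizontal and has $\mathcal O(1/\sigma)$ cells.
- It is a window with heading east and drift north, or a run with heading east. Then (S2) or (S4) rules out any conflict.

In each case the probability is $\mathcal O(1/H)$. ∎

By Lemma 3(d), a window belongs to $\mathcal O(L)$ bad events of positive probability, since each relevant agent has $\mathcal O(1)$ windows, runs and reservations that overlap it in time. Each event thus shares knots with $\mathcal O(L)$ others. As $H=L^2$, Fact 2 applies. The number of events is

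$$\mathcal O\big(Lm(1+n/\ell)\big)=\mathcal O(L^7\rho\,mn)\le mn ,$$

which proves item 2 of the theorem.

### D.5. Transfers and feasibility

Let $O$ be scattered, and let $z,z'\notin O$ each have a neighbor outside $O$. Then $z$ and $z'$ are joined outside $O$ by a path of length $\mathcal O(1+\|z-z'\|)$. Indeed, a small cluster can enclose only a single cell, namely one whose four neighbors all belong to it. The remaining grid cells at distance 1 from the cluster lie outside $O$ and form a 4-connected set of bounded size. Take a shortest grid path and reroute it through these sets.

By Lemma 3(a), no agent reaches a later station or its goal cell before time $L^{29}$. All start cells are vacated by time $3W'$, and those of oblique agents by time $W+H$. We choose the set $O$ for a transfer as follows.

- For an agent's first transfer, $O$ consists of the other start cells. If the agent is axial, only those of axial agents are included.
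- For a later transfer, $O$ contains the stations of other agents that are reserved within time $Z'$ of the track endpoint. It also contains the other goal cells. If the agent is axial, only the goal cells blocked for the adjoining trip are included.

The last restriction is safe. Trip $r$ and its transfers end by time $x_r-x_0+o(n)$, whereas agent $j$ cannot reach its goal cell before time $d_j-\mathcal O(L^2)$.

By Steps 1 and 3, $O$ together with the agent's own standing cell is scattered. The standing cell therefore has a neighbor outside $O$. The end of the leg or run, and its neighbor on that path, are not start cells or goal cells in $O$. For legs this follows from Step 5. For runs it follows from the definition of blocked cells and from (S4). Stations other than start cells are singleton clusters, so this end also has a neighbor outside $O$. If the end is itself a station in $O$, remove it from $O$. A shortest transfer visits it only at the instant that belongs to the leg or run.

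Transfers therefore exist. They have length $\mathcal O(L^2)$ for oblique agents and $\mathcal O(L^{21})$ for axial agents. They lie within space-time distance $Z$, respectively $Z'$, of a track endpoint, and they fit into the timetable. The straight transfers of regular agents have length at most $H+1$. They avoid all standing agents, by regularity and Step 3.

At each time an agent is standing, transferring, or following a leg or run. We check all combinations for two different agents.

- Transfers avoid other transfers, legs and runs by (S1) and (S3). They avoid standing agents by construction.
- Standing agents occupy distinct cells, by Steps 1 and 3 and the timing above.
- Runs avoid other runs and occupied stations by (S4). They avoid occupied goal cells because these are blocked. They begin after the oblique agents have left their start cells.
- Legs avoid standing agents, runs and other legs because no bad event occurs. The wait between two legs is covered, since its two instants belong to the two legs.

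The output is thus feasible. Each choice above ranges over polynomially many options that can be tested in polynomial time, which proves item 1.

### D.6. The total delay

We first ignore the two phases added in Step 1.

A regular agent follows a monotone path with one wait, so its delay is 1. Every other oblique agent has delay $\mathcal O(W)$. By Lemma 3(e), these agents contribute $\mathcal O(m\rho L^{16})=o(m)$.

For an axial agent, homogeneity gives $\sum_r\varphi(\lambda_rb_r,h_r)=\varphi(\Lambda,h)$. This equals $\varphi(\Lambda,\Delta_y)$, because $\Lambda\le2\rho\Delta_x<\sigma\Delta_x$. By (3), the delay is at most

$$\varphi(\Lambda,\Delta_y)+\mathcal O(qW'+Ln/\ell_1)=\varphi(\Lambda,\Delta_y)+\mathcal O(L^{24}+k/L^9).$$

There are $\mathcal O(\sigma m)$ axial agents in expectation. The error terms therefore have expected sum $\mathcal O(m\rho L^{32}+m\rho^2n/L)$, and w.h.p. their sum is $o(m+m\rho^2n)$.

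The number $\Lambda$ does not depend on the minor displacement. It is a Riemann sum with mesh at most $\ell_0=o(n)$, so $\Lambda\le k(a+C\delta)$. By (1) and (2), the sum of the terms $\varphi$ over the axial pairs of $\Pi$ has mean at most $(\kappa+C\delta)m\rho^2n$. Each term is at most $k$, so the variance is $\mathcal O(km\rho^2n)$. This is $o((m+m\rho^2n)^2)$, since $k=o(m)$. By Chebyshev's inequality, the delay counted so far is w.h.p. at most

$$(1+o(1))m+(\kappa+C\delta)m\rho^2n. \tag{D.2}$$

It remains to account for Step 1. Corners being excluded, a cell of a cluster that is not small lies in an 8-connected set of five terminals, or in one of three or four terminals that meets the boundary. The expected number of bad blocks is thus $\mathcal O(n^2\rho^5+n\rho^3)$.

If $\rho\le n^{-0.45}$, then w.h.p. there is no bad block. Otherwise $m=\rho n^2$, and the opening phase costs $\mathcal O(mL^2)=o(m\rho^2n)$. The closing phase ends by time $3n$ and involves at most $L$ agents per bad block. Since

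$$nL(n^2\rho^5+n\rho^3)=o(\rho^3n^3)=o(m\rho^2n),$$

its cost is also negligible w.h.p. Hence (D.2) bounds $D(X)$, whatever the outcome of the resampling.

Finally, $m\rho^2n$ equals $m^3/n^3$ if $m\ge n^{4/3}$, and it is $o(m)$ otherwise. Taking $\delta$ small proves item 3. ∎

## Appendix E. The value of $\kappa$

By symmetry take $x'>x$, and put $r=x'-x$ and $v=2r+x-1$. The new variables range over $0\le r\le1$ and $2r-1\le v\le r$, with unit Jacobian. Apply inclusion–exclusion to the parts of the ball that leave the square, and integrate. This gives

$$a=\frac{f(r)}3-\frac{f(v)}{12},\qquad f(z)=2z_+^3-(z-y)_+^3-(z-1+y)_+^3 .$$

For $0\le v\le r\le1$,

$$K(r,v):=\int_0^1f(r)f(v)\,dy=4r^3v^3-r^3v^4-r^4v^3+2\int_0^v(r-y)^3(v-y)^3dy+\frac{(r+v-1)_+^7}{70}.$$

Integrating these piecewise polynomials yields

$$Q_1=\int_0^1(1-z)K(z,z)\,dz=\frac{961}{20160},\qquad Q_2=\int_0^1\!\!\int_v^{(1+v)/2}K(r,v)\,dr\,dv=\frac{1877}{60480}.$$

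The left side of (2) is therefore

$$\frac43\Big[\Big(\frac19+\frac1{288}\Big)Q_1-\frac{Q_2}{18}\Big]=\frac{9301}{1866240}.$$
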